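# The Worst-Case Cost of Removing Overlap from Multi-Resolution Approximate Bisimulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate bisimulation between a deterministic autonomous system and a finite deterministic abstraction attaches a cell of concrete states to each abstract state. These cells may overlap. We ask how many states the overlap saves.

Suppose that a system in a Euclidean space of fixed dimension has a $k$-state abstraction with uniform resolution $\epsilon$ whose only cycle is a self-loop. For every $L\ge1$ we determine, up to a constant factor in the exponent, the worst-case number of states needed at resolution $L\epsilon$ when the cells must be disjoint and their centres may be placed freely. This number is $k^{\Theta(\log k)}$ for $1\le L<2$, $k^{\Theta(\log k/\log\log k)}$ for $2\le L<3$, and $k^{\Theta(\sqrt{\log k})}$ for $3\le L<4$, and it drops again at every integer. It is polynomial in $k$ if and only if $L=\Omega(\log\log k)$.

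For each fixed $L$, the lower bound is attained by incrementally stable polynomial maps of a planar rectangle, of degree depending on $k$. The upper bound extends to every state-dependent resolution when $L=1$, and to slowly varying resolutions, with an explicit further error factor, for larger $L$. For injective dynamics, the overlap of such an abstraction can be removed without adding a state.

## I. Introduction

Finite abstractions let algorithms designed for automata verify systems with continuous state. They are commonly obtained in one of two ways. The first partitions the state space so that each block is mapped into a single block, and takes the quotient [1], [2]. The second places finitely many abstract states in the state space and relates each to the concrete states that it tracks within a prescribed error [3]–[5]. Multi-resolution approximate bisimulations [6] are of the second kind, with an error that depends on location.

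The synthesis procedure of Coppola, Schnitzer, Giacobbe, Abate and Mazo [7] involves both a partition and a relation. It starts from a mesh, reads off a deterministic abstraction, and enlarges the mesh cells until each is mapped into the enlarged cell of its successor. The resulting cells overlap. In the introductory examples of [7], however, the cells tile the domain and nothing is enlarged.

This suggests a question: *could a better mesh always make the overlap unnecessary, and how many more states would it take?* Disjoint cells have a practical advantage. The abstract state is then a function of the current concrete state, so quantising a fresh measurement always agrees with running the abstraction. With overlap, the abstract state may depend on where the trajectory began.

One might expect the difference in size to be small, as there are no inputs and both models are deterministic. We show that it can be superpolynomial, even when the disjoint cells are allowed an error that is larger by any constant factor.

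**Related work**: The minimisation of multi-resolution abstractions is posed in [7] and treated there by clustering and counterexample-guided synthesis. Overlapping ellipsoidal cells are used in [8] to obtain small deterministic abstractions of control systems. Neither work bounds the advantage of covers over partitions. Lower bounds on abstraction size are derived from rate-distortion theory in [9]. They are the same for partitions and covers [9, Remark 5], so they do not separate the two.

For finite machines with inputs, it is classical that a minimal implementation may require a closed cover of the state set rather than a partition [10]. The same happens for combinatorial filters [11, Lemma 16]. We are not aware of earlier bounds on this gap for input-free systems with metric outputs, or on its dependence on the permitted error.

The closest work in technique concerns nearest neighbour search in $\ell_\infty^d$. Indyk [12] obtains approximation $O(\log_p\log d)$ with a decision tree whose size grows as the $p$-th power of the number of points. Andoni, Croitoru and Pătraşcu [13] show that this trade-off is optimal for decision trees. Our upper bound borrows Indyk's argument that either a cheap cut exists or mass decays doubly exponentially away from a centre. We combine it with centrepoints [14] and halfspace containers [15] to locate the exact thresholds in $L$. Our lower bound must hold against arbitrary partitions, whose cells may depend on the entire future of a point, and it uses a different, recursive construction.

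**Main Contributions**: We consider abstractions whose only cycle is a self-loop, which is the form used in the existence theorem of [7].

- For uniform resolution and fixed dimension, Theorem 1 gives the worst-case cost of removing overlap, up to a constant factor in the exponent, for all sizes and all error factors at once.
- Theorem 2 is the upper bound. It allows slowly varying state-dependent resolutions and needs no continuity of the dynamics.
- Theorem 3 is the lower bound. It holds for planar polynomial systems satisfying the hypotheses of the existence theorem of [7]. In growing dimension and the maximum norm, it also holds for a linear system whose overlapping cells are balls.

**Organisation:** Section II fixes notation. Section III defines overlap-free abstractions, states the problem and shows that the cost comes from merging trajectories. Section IV contains the main results, and Section V discusses their scope. The proofs are in the Appendix.

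## II. Preliminaries

Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm unless stated otherwise. A *system* is a pair $S=(X,f)$ with $\emptyset\ne X\subseteq\mathbb R^n$ and $f:X\to X$. All states are initial. Points of $X\setminus f(X)$ are called *sources*. A *resolution function* is a map $\epsilon:X\to\mathbb R_{>0}$.

**Definition 1.** An *abstraction* of $S$ with resolution $\epsilon$ consists of a finite set $I$ of states, a successor map $g:I\to I$, anchors $\hat x_i\in\mathbb R^n$ and nonempty cells $R_i\subseteq X$ such that

$$\bigcup_{i\in I}R_i=X,\qquad f(R_i)\subseteq R_{g(i)},\qquad \|x-\hat x_i\|\le\epsilon(x)\ \text{ for all }x\in R_i. \tag{1}$$

It is *rooted* if there is a state $0$ with $g(0)=0$ that every state reaches under iteration of $g$. ◁

The three conditions in (1) are the coverage, transition consistency and minimum resolution conditions of [7]. They say that $\{(x,i):x\in R_i\}$ is a multi-resolution approximate bisimulation. In a rooted abstraction with at most $k$ states,

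$$f(R_0)\subseteq R_0,\qquad f^{k-1}(X)\subseteq R_0. \tag{2}$$

**Definition 2.** For $q\ge1$, a resolution function is *$q$-regular* if $\epsilon(x')\le q\,\epsilon(x)$ for all $x,x'\in X$ with $\|x-x'\|\le\epsilon(x)+\epsilon(x')$. ◁

Constant functions are $1$-regular. A $u$-Lipschitz function with $u<1$ is $\frac{1+u}{1-u}$-regular.

The experiments of [7] evaluate the resolution at the anchor, as in $0.3\|\hat x\|+0.5$. If $\epsilon$ is $u$-Lipschitz on $\mathbb R^n$ with $u<1/2$, then $\|x-\hat x\|\le\epsilon(\hat x)$ implies $\|x-\hat x\|\le\epsilon(x)/(1-u)$. Such abstractions therefore satisfy (1) with a $\frac1{1-2u}$-regular resolution function.

## III. Overlap-Free Abstractions

**Definition 3.** An abstraction is *overlap-free* if its cells are pairwise disjoint. ◁

In an overlap-free abstraction, two points that share a cell continue to share a cell at all later times.

**Problem Statement 1.** For $k\ge2$ and $L\ge1$, consider all systems in $\mathbb R^n$ that have a rooted abstraction with at most $k$ states and constant resolution $\epsilon$. Determine the least number $\Phi_n(k,L)$ such that each of them has an overlap-free abstraction with at most $\Phi_n(k,L)$ states and resolution $L\epsilon$. ◁

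By scaling, $\Phi_n$ does not depend on $\epsilon$.

**Remark 1.** We treat anchors as outputs, as in [3], [4], so they may coincide or lie outside their cells. In [7], the abstract states are distinct points of $X$, and $g$ is obtained by quantising $f$. An overlap-free abstraction takes that narrower form once each anchor is moved into its own cell, which at most doubles a constant resolution. Our upper bounds therefore transfer with an extra factor of two in the error. The lower bounds of Theorem 3(b) and (c) transfer unchanged, because the small abstractions there already have the narrower form. ◁

### A. Injective Systems

Overlap helps little when few trajectories merge.

**Proposition 1.** Let $S$ have a rooted abstraction with $k$ states and any resolution function $\epsilon$.

1. If $f$ is injective, then $S$ has an overlap-free abstraction with resolution $\epsilon$ and at most $k$ states.
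2. If every point outside $R_0$ lies on the trajectories of at most $B\ge1$ sources, then $S$ has an overlap-free abstraction with resolution $\epsilon$ and at most $k^{2+2\log B}$ states. □

The proof is in Appendix A. The first case covers sampled flows of locally Lipschitz vector fields.

### B. Non-Injective Systems

When two trajectories merge, their common continuation can belong to the cells used by either of them. A partition has to choose.

**Example 1.** *(A quadratic gap.)* Let $z_0=10$ be a fixed point, and let $z_T\mapsto\dots\mapsto z_1\mapsto z_0$ with distinct $z_1,\dots,z_T\in[0,0.01]$. For each $0\le t<T$, attach two chains of $T$ new points that feed into $z_t$. The positive chain lies in $[1.8,1.9]$ and the negative chain in $[-1.9,-1.8]$. The *level* of a point is the time it takes to reach $z_0$.

For each level $1,\dots,2T-1$ and each sign, form a cell from the points of that level that are among the $z_t$ or lie on a chain of that sign. With anchors $\pm0.95$ and root cell $\{z_0\}$, this is an abstraction with resolution 1 and $4T-1$ states.

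In an overlap-free abstraction with resolution 1, the point $z_0$ is alone in its cell, so points sharing a cell have equal level. The last points of the two chains feeding $z_t$ cannot share a cell. Select a chain whose last point is outside the cell of $z_{t+1}$. Two points of equal level on the chains selected for $t<t'$ lie in different cells when they reach level $t+1$. Hence the $T^2$ points of the selected chains occupy $T^2$ different cells. ◁

## IV. The Cost of Removing Overlap

For an integer $\ell\ge1$ and a real $p\ge2$, set

$$\Lambda_\ell(p)\doteq\begin{cases}p^m,&\ell=2m-1,\\ p^m\log p,&\ell=2m,\end{cases}\qquad P(k,\ell)\doteq\min\{p\ge2:\Lambda_\ell(p)\ge\log k\}.$$

We will use

$$\Lambda_{\ell+2}(p)=p\,\Lambda_\ell(p),\qquad \Lambda_\ell(Cp)\ge C\Lambda_\ell(p)\quad\text{for }C\ge1. \tag{3}$$

**Theorem 1.** For every $n\ge1$ there is a constant $C_n$ such that, for all $k\ge2$ and $L\ge1$,

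$$k^{P(k,\lfloor L\rfloor)/512}\ \le\ \Phi_n(k,L)\ \le\ k^{C_nP(k,\lfloor L\rfloor)}.\qquad\square$$

**Corollary 1.** Fix $n$. For fixed $L$ and $k\to\infty$, the growth of $\Phi_n$ is as follows, where $m\ge1$ is an integer.

| Error factor | $\Phi_n(k,L)$ |
|---|---|
| $2m-1\le L<2m$ | $k^{\Theta((\log k)^{1/m})}$ |
| $2m\le L<2m+1$ | $k^{\Theta((\log k/\log\log k)^{1/m})}$ |

If $L=L(k)$ varies with $k$, then $\Phi_n(k,L(k))$ is bounded by a polynomial in $k$ if and only if $L(k)=\Omega(\log\log k)$. □

Both statements are derived in Appendix D from the next two theorems.

### A. Upper Bound

**Theorem 2.** Let $S$ be a system in $\mathbb R^n$ with a rooted abstraction of resolution $\epsilon$ and at most $k$ states, where $k\ge2$. Let $\ell\ge1$ be an integer, and if $\ell\ge2$ assume that $\epsilon$ is $q$-regular. Then $S$ has an overlap-free abstraction with at most $k^{C_nP(k,\ell)}$ states and resolution $L_\ell\,\epsilon$, where

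$$L_1\doteq1,\qquad L_\ell\doteq\ell\,q^{\lfloor\ell/2\rfloor}\quad(\ell\ge2).$$

For $\ell\ge2$, the given abstraction need not be rooted if all trajectories of $S$ converge to a common point. □

The proof, in Appendix B, builds the partition backwards from the root cell by cutting the preimage of each new cell into small pieces. A cut through a cell $R_i$ of the given abstraction may force all ancestors of $i$ to be represented on both sides. We therefore weight each state by the number of its ancestors. The cuts are chosen so that the sum of the $p$-th powers of the weights of the pieces barely increases.

**Remark 2.** For $L<2$, convergence cannot replace rootedness. Let $x_0=0$ be fixed and let $f(x_t)=x_{t-1}$, where $x_1,\dots,x_T$ are distinct and $(-1)^tx_t\in(L,2]$. A cycle of two states with anchors $\pm1$ is an abstraction with resolution 1. In an overlap-free abstraction with resolution $L$, the cell of $0$ is invariant and cannot contain both $x_1$ and $x_2$. The points $x_2,\dots,x_T$ thus enter it at distinct positive times, and at least $T$ states are needed. ◁

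### B. Lower Bound

Call a system *incrementally exponentially stable* if $\|f^j(x)-f^j(x')\|\le K\rho^j\|x-x'\|$ for some $K$ and $\rho<1$ and for all $x,x',j$. This implies both the $\delta$-GAS and the $\delta$-UB properties considered in [7].

**Theorem 3.** Let $L\ge1$ and $\ell=\lfloor L\rfloor$. Let $p\ge2$ and $k$ be integers with $\log k\ge8\Lambda_\ell(4p)$. Each of the following classes contains a system that has a rooted abstraction with resolution 1 and at most $k$ states, but no overlap-free abstraction with resolution $L$ and fewer than $k^{p/8}$ states:

- **(a)** maps of a finite subset of a line in $\mathbb R^n$, for any $n$;
- **(b)** incrementally exponentially stable polynomial maps of a compact rectangle in $\mathbb R^2$, with an equilibrium in its interior;
- **(c)** the linear shift $x\mapsto(x[2],\dots,x[d],0)$ on a finite union of unit balls in $\mathbb R^d$, where $d\le k$ and distances are measured in the maximum norm.

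In (b) and (c), the small abstraction is the restriction of $f$ to a finite invariant subset of $X$. In (c), its cells are the unit balls centred at the abstract states. □

The proof, in Appendix C, iterates the choice seen in Example 1. Read backwards in time, a trajectory is a word. A partition must classify each prefix of that word without knowing how it continues.

To defeat a larger error factor, we repeat every letter many times and add *decoy* trajectories that can branch off at any repetition. Then either the partition keeps a margin around the repeated letter, which uses up two units of the error factor, or it needs a separate cell for each of many branching times.

## V. Conclusions and Discussion

For rooted abstractions of injective systems, overlap can be removed at no cost in size or resolution. For non-injective systems it can save a quasi-polynomial factor, and no constant loss of resolution reduces this saving to a polynomial. Allowing the relation to be larger than the mesh, as [7] does, is therefore necessary for compactness in the worst case. This holds however the mesh is chosen and whatever the shape of its cells.

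The bounds are worst cases over systems. The polynomial maps of Theorem 3 depend on $k$ and $L$, and we do not bound their degree. We do not determine the gap for one fixed smooth system as the resolution tends to zero. The cells produced by Theorem 2 need not fit a polytopic template. Finally, the thresholds at integer $L$ are exact for constant resolution and free anchors. For state-dependent resolution, we do not claim that the factor $q^{\lfloor\ell/2\rfloor}$ is optimal.

## Appendix

### A. Proposition 1

For each source $z$, choose a state $i_z$ with $z\in R_{i_z}$.

*Part 1.* The set $X_\infty\doteq\bigcap_tf^t(X)$ is forward invariant and lies in $R_0$ by (2). By injectivity, its complement consists exactly of the points $f^t(z)$ with $z$ a source and $t\ge0$, and this representation is unique. Put $\lambda=0$ on $X_\infty$ and $\lambda(f^t(z))=g^t(i_z)$. Then $x\in R_{\lambda(x)}$ for all $x$, and $\lambda\circ f=g\circ\lambda$. The nonempty fibres of $\lambda$ are the required cells.

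*Part 2.* We use the heavy-path idea of [16]. For $x\notin R_0$, let $B(x)$ count the sources whose trajectories visit $x$. By (2), backward chains from $x$ stay outside $R_0$ and have fewer than $k$ points. Thus $1\le B(x)\le B$, and $B(x)=\sum_{f(x')=x}B(x')$ unless $x$ is a source.

For each non-source $x\notin R_0$, choose a preimage $h(x)$ maximising $B(\cdot)$. Put $\lambda=0$ on $R_0$, $\lambda(z)=i_z$ at sources outside $R_0$, and recursively $\lambda(x)=g(\lambda(h(x)))$ elsewhere. Again $x\in R_{\lambda(x)}$.

Group the points by their itinerary $(\lambda(f^t(x)))_{t\ge0}$, and give the group of $x$ the anchor $\hat x_{\lambda(x)}$. This is an overlap-free abstraction with resolution $\epsilon$.

Outside $R_0$, an itinerary follows $g$ except at steps with $x\ne h(f(x))$. At each such step $B(\cdot)$ at least doubles, and it never decreases. The nonzero part of an itinerary therefore consists of at most $1+\log B$ paths of $g$. Each path is determined by its endpoints, so there are at most $k^{2+2\log B}$ itineraries. □

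### B. Theorem 2

We use two published results.

*Centrepoint theorem* [14]. For every finitely supported probability measure on $\mathbb R^n$, there is a point $c$ such that every closed halfspace containing $c$ has mass at least $1/(n+1)$.

*Container lemma* [15, Theorem 2.6]. For every finite $U\subset\mathbb R^d$ and $\alpha>0$, there is a family of $(d/\alpha)^{O(d)}$ subsets of $U$ with the following property. Every intersection $F$ of $U$ with a halfspace is contained in a member $K$ of the family with $|K\setminus F|\le\alpha|U|$.

We need the second result for balls and weighted points.

**Lemma 1.** There is $a=a(n)$ with the following property. Let $(\hat x_i)_{i\in J}$ be a finite family of points of $\mathbb R^n$ with positive integer weights $w_i$, let $\mu$ be the normalised weight on $J$, and let $0<\alpha\le1/2$. Then there are at most $\alpha^{-a}$ subsets of $J$ such that, for every closed ball $D$, the set $V=\{i:\hat x_i\in D\}$ is contained in one of them of mass at most $\mu(V)+\alpha$.

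**Proof:** Only finitely many sets $V$ occur. Represent each by a slightly enlarged ball with no $\hat x_i$ on its boundary. Replace each $\hat x_i$ by $w_i$ nearby copies, all distinct, that lie in the same chosen balls as $\hat x_i$. Under the map $z\mapsto(z,\|z\|^2)$, balls become intersections with halfspaces of $\mathbb R^{n+1}$. Apply the container lemma there, and from each container keep the indices all of whose copies it contains. For $\alpha\le1/2$, the bound $((n+1)/\alpha)^{O(n+1)}$ is at most $\alpha^{-a}$ for a suitable $a(n)$. □

Fix a rooted abstraction with at most $k$ states. For $i\ne0$, let $w_i$ be the number of states $j$ with $g^t(j)=i$ for some $t\ge0$. Then $w_i\le k$ and

$$w_i=1+\sum_{g(j)=i}w_j. \tag{4}$$

For $Y\subseteq X\setminus R_0$, define

$$I(Y)\doteq\{i:R_i\cap Y\ne\emptyset\},\qquad w(Y)\doteq\sum_{i\in I(Y)}w_i.$$

The function $w$ is monotone, and it is a positive integer on nonempty sets. Call a set *$r$-small* if there is $c\in\mathbb R^n$ with $\|x-c\|\le r\epsilon(x)$ for all of its points $x$. Empty parts of partitions are always discarded.

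**Lemma 2.** Let $c_0\doteq1/(2n+2)$ and $\beta_h\doteq2^{-c_0\Lambda_h(p)}$. There is $p_0=p_0(n)\ge1/c_0$ such that the following holds for all $p\ge p_0$ and all $\ell\ge1$, with $\epsilon$ assumed $q$-regular if $\ell\ge2$. Every $Y\subseteq X\setminus R_0$ has a finite partition into $L_\ell$-small sets $C$ with

$$\sum_Cw(C)^p\le(1+2\beta_\ell)\,w(Y)^p.$$

**Proof:** Note that $0<\beta_h\le1/2$, because $\Lambda_h(p)\ge p\ge1/c_0$. We use induction on $W=w(Y)$. The case $W=0$ is trivial.

Let the *cost* of a finite partition of a subset of $Y$ be $\sum_A(w(A)/W)^p$, summed over its parts $A$. Call a finite partition of $Y$ *free* if its cost is at most 1 and all its parts have weight less than $W$. If a free partition exists, we apply the induction hypothesis to its parts and are done. Assume from now on that none exists.

For $x\in Y$, put

$$V_x\doteq\{i\in I(Y):\|x-\hat x_i\|\le\epsilon(x)\},$$

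and let $\mu$ be the normalised weight on $I(Y)$. The set $V_x$ contains every $i$ with $x\in R_i$. Suppose that $\mu(V_x)\le1-2\alpha$ for all $x$ in some $Y'\subseteq Y$. Group the points of $Y'$ by the container that Lemma 1 assigns to $V_x$. Each group has weight at most $(1-\alpha)W$, so

$$Y'\text{ has a partition of cost at most }\alpha^{-a}\exp(-\alpha p). \tag{5}$$

*Claim.* For every $1\le h\le\ell$, there is an $L_h$-small set $U_h\subseteq Y$ such that $Y\setminus U_h$ has a partition of cost at most $\beta_h$.

*Case $h=1$.* Let $c$ be a centrepoint of the anchors weighted by $\mu$, and put $U_1=\{x\in Y:\|x-c\|\le\epsilon(x)\}$. For $x\in Y\setminus U_1$, the closed ball of radius $\epsilon(x)$ about $x$ misses $c$. It therefore misses a closed halfspace containing $c$, and $\mu(V_x)\le1-2c_0$. By (5) with $\alpha=c_0$, the set $Y\setminus U_1$ has a partition of cost at most $c_0^{-a}\exp(-c_0p)$. This is at most $2^{-c_0p}=\beta_1$ if $p_0$ is large enough.

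*Case $h=2$.* Take $\alpha=p^{-1/2}$. If $p_0$ is large enough, then $p\ge16$ and $p^{a/2}\exp(-\sqrt p)<1$. If we had $\mu(V_x)\le1-2\alpha$ throughout $Y$, then (5) would give a free partition. Hence some $c\in Y$ has $\mu(V_c)>1-2\alpha$.

Put $U_2=Y\cap\bigcup_{i\in V_c}R_i$. For $x\in U_2$ we have $\|x-c\|\le\epsilon(x)+\epsilon(c)$, and regularity bounds this by $(1+q)\epsilon(x)\le L_2\epsilon(x)$. No cell indexed by $V_c$ meets $Y\setminus U_2$. Taken as a single part, that set has cost at most

$$(2/\sqrt p)^p\le p^{-p/4}\le\beta_2.$$

*From $h$ to $h+2$.* Put $U_{h+2}=Y\cap\bigcup_{i\in I(U_h)}R_i$, and let $c$ witness that $U_h$ is $L_h$-small. Each $x\in U_{h+2}$ shares a cell with some $x'\in U_h$, so

$$\|x-c\|\le\epsilon(x)+\epsilon(x')+L_h\epsilon(x')\le(1+q+qL_h)\epsilon(x)\le L_{h+2}\epsilon(x).$$

Let $b=w(Y\setminus U_{h+2})/W$. No cell meets both $U_h$ and $Y\setminus U_{h+2}$, so $w(U_h)\le(1-b)W$. Suppose that $b\ge\beta_h$. Then $U_h$, together with the partition of its complement, has cost at most $(1-b)^p+\beta_h\le1$, and all parts have weight less than $W$. This partition would be free.

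Hence $b<\beta_h$. By (3), the single part $Y\setminus U_{h+2}$ has cost $b^p\le\beta_h^p=\beta_{h+2}$. This proves the claim.

Now keep $U_\ell$ as one part. The parts of its complement have weight less than $W$, so the induction hypothesis applies to them. The resulting partition of $Y$ has cost at most $1+(1+2\beta_\ell)\beta_\ell\le1+2\beta_\ell$. □

**Proof of Theorem 2:** Take $p=p_0P(k,\ell)$. By (3), $c_0\Lambda_\ell(p)\ge\log k$, so $\beta_\ell\le1/k$.

Let $\mathcal C_1$ be the partition of $f^{-1}(R_0)\setminus R_0$ given by Lemma 2. Obtain $\mathcal C_{t+1}$ by applying Lemma 2 to $f^{-1}(C)$ for each $C\in\mathcal C_t$. These preimages miss $R_0$ because $R_0$ is invariant. The family $\mathcal C_t$ partitions the set of points that first enter $R_0$ at time $t$.

By (2), the set $R_0$ and the members of $\mathcal C_1,\dots,\mathcal C_{k-1}$ partition $X$. Each of them is $L_\ell$-small and is mapped into a single one of them. They therefore form an overlap-free abstraction with resolution $L_\ell\epsilon$.

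It remains to count the cells. If $R_j$ meets $f^{-1}(C)$, then $R_{g(j)}$ meets $C$. With (4), this gives

$$w(f^{-1}(C))\le\sum_{i\in I(C)}\ \sum_{g(j)=i}w_j\le w(C).$$

Since $w(f^{-1}(R_0)\setminus R_0)\le k^2$, we obtain for $t<k$

$$|\mathcal C_t|\le\sum_{C\in\mathcal C_t}w(C)^p\le(1+2/k)^tk^{2p}\le8k^{2p}.$$

The total number of cells is at most $8k^{2p+1}\le k^{4p}$, so we may take $C_n=4p_0$.

Finally, let $\ell\ge2$, let the abstraction be arbitrary, and suppose that all trajectories converge to $x^*$. If $i$ lies on a cycle of $g$ of length $r$ and $x\in R_i$, then $f^{rj}(x)\in R_i$ for all $j$. Regularity gives $\|x-f^{rj}(x)\|\le(1+q)\epsilon(x)$. Letting $j\to\infty$ yields $\|x-x^*\|\le L_\ell\epsilon(x)$.

Merge all states on cycles into one root, whose cell is the union of their cells and whose anchor is $x^*$. This root cell is $L_\ell$-small. Lemma 2 uses the resolution condition only for the other cells, so the construction above applies unchanged. □

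### C. Theorem 3

We first solve a problem about words and then realise it by dynamical systems.

**Definition 4.** A *family of order $\ell\ge0$ and length $T$* is a nonempty set $E\subseteq\{0,\dots,\ell\}^T$, whose elements are called *guides*.

A word $s=s_1\dots s_t$ with $t\le T$ *follows* the guide $e$ if $s_j\in\{e_j,e_j+1\}$ for all $j\le t$. It is *admissible* if it follows some guide, and *complete* if moreover $t=T$.

A *labelling* assigns a value $y(s)\in\{0,1\}$ to every nonempty admissible word, subject to $y(s)=0$ if $s$ ends in $0$ and $y(s)=1$ if $s$ ends in $\ell+1$. The *transcript* of a complete word is the sequence of labels of its nonempty prefixes. ◁

Every admissible word extends to a complete one.

**Lemma 3.** Suppose that a system contains a point $z_s$ for every nonempty admissible word $s$ of a family of order $\ell$, and that

- $f(z_{s_1\dots s_t})=z_{s_1\dots s_{t-1}}$ for $t\ge2$;
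- $\|z_s-z_{s'}\|>2L$ whenever $s$ ends in $0$ and $s'$ ends in $\ell+1$.

If every labelling has at least $M$ transcripts, then every overlap-free abstraction with resolution $L$ has at least $M$ states. This holds in any norm.

**Proof:** Label a cell 1 if it contains a point $z_{s'}$ with $s'$ ending in $\ell+1$, and 0 otherwise. Let $y(s)$ be the label of the cell of $z_s$. Cells have diameter at most $2L$, so $y$ is a labelling. As cells are disjoint, the cell of $z_s$ determines the cells of all its iterates. For complete $s$, it therefore determines the transcript of $s$. □

Suppose now that the guides have positive weights $\omega(e)$. Given a labelling, let the weight $\omega(\tau)$ of a transcript $\tau$ be the largest weight of a guide followed by a complete word with transcript $\tau$. Call the weighted family *$p$-hard* if

$$\sum_\tau\omega(\tau)^p\ge1\quad\text{for every labelling.}$$

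The *size* of the family is $Z\doteq2|E|T$.

**Lemma 4.** For all integers $p\ge2$ and $\ell\ge1$, there is a $p$-hard family of order $\ell$ whose size satisfies $\ell+2\le Z\le2^{\Lambda_\ell(4p)}$, whose weights lie in $[1/Z,1/2]$, and whose total weight is at most 1.

**Proof:** We give families of orders 0 and 1, and an operation that raises the order by two.

*Order 0.* Take the single guide $0^p$, with weight $1/2$. Every binary word of length $p$ is its own transcript. The family is thus $p$-hard, and its size is $2p$.

*Order 1.* Take $T=4^p$ and the guides $0^T$ and $1^T$, each with weight $1/4$. For each $t\le T$, the word $1^{t-1}$ can be completed with 0s or with 2s. These completions have different labels at position $t$. So one of their transcripts first differs from the transcript of $1^T$ at position $t$. This gives $T$ distinct transcripts. The family is thus $p$-hard, and its size is $4^{p+1}$.

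*Raising the order.* Let $E$ be $p$-hard, with order $\ell$, length $T$ and size $Z\ge4$. Put $H=Z^{2p}$. For a sequence $s$, let $s^\uparrow$ be obtained by replacing each entry $s_j$ with a block of $2H$ copies of $s_j+1$. Define a family $E'$ of order $\ell+2$ and length $2HT$ with two kinds of guides:

- for each $e\in E$, the guide $e^\uparrow$, with weight $\omega(e)$;
- for each $e\in E$, $1\le t\le T$ and $v\in\{0,\ell+2\}$, the *decoy* $(e_1\dots e_{t-1})^\uparrow vv\dots v$, with weight $Z^{-2}$.

There are at most $Z$ decoys.

Let $y$ be a labelling of $E'$. For a nonempty admissible word $s$ of $E$, the word $s^\uparrow$ is admissible for $E'$. Put $y'(s)=1$ if at least $H$ of the $2H$ labels along the last block of $s^\uparrow$ equal 1, and $y'(s)=0$ otherwise.

**Case 1: $y'$ is a labelling of $E$.** For each transcript $\tau$ of $y'$, choose a complete word $s$ and a guide $e$ attaining $\omega(\tau)$. The word $s^\uparrow$ follows $e^\uparrow$, so its $y$-transcript has weight at least $\omega(\tau)$. That transcript determines $\tau$. The hardness inequality for $y'$ therefore implies the one for $y$.

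**Case 2: $y'$ is not a labelling of $E$.** Suppose first that $s=s_1\dots s_t$ follows $e$, with $s_t=0$ and $y'(s)=1$. The last block of $s^\uparrow$ consists of the letter 1, and at least $H$ of its positions have label 1.

For each such position $j$, take the complete word that agrees with $s^\uparrow$ before position $j$ and equals 0 from position $j$ on. It follows the decoy given by $(e,t,0)$, and its transcript first differs from the labels along $s^\uparrow$ at position $j$. We obtain $H$ distinct transcripts of weight at least $Z^{-2}$. They contribute at least $HZ^{-2p}=1$ to the sum.

Otherwise there is such a word $s$ with $s_t=\ell+1$ and $y'(s)=0$. Its last block consists of the letter $\ell+2$ and has more than $H$ labels equal to 0. The same argument applies with the letter $\ell+3$ and the decoy given by $(e,t,\ell+2)$.

Hence $E'$ is $p$-hard.

*Sizes and weights.* Since $|E|\le|E'|\le2Z$ and $2T\le Z$, the new size $Z'$ satisfies

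$$2Z^2\le2HZ\le Z'\le4Z^{2p+2}\le Z^{4p}.$$

In particular, all weights remain in $[1/Z',1/2]$. The operation adds at most $1/Z$ to the total weight. The initial total is $1/2$, the initial size is at least 4, and the size at least doubles each time. The total weight thus never exceeds 1, and the size is always at least the order plus two.

At order $2m$ we have $\log Z\le(4p)^m\log(2p)$. At order $2m-1$ we have $\log Z\le(4p)^{m-1}(2p+2)$. In both cases $\log Z\le\Lambda_\ell(4p)$. □

**Lemma 5.** Let $p\ge2$ and $\ell\ge1$ be integers, and let $N\ge2^{\Lambda_\ell(4p)}$ be real. There is a family $E^*$ of order $\ell$, with at most $N^2$ guides and length $T^*\le N^2/2$, for which every labelling has at least $N^p$ transcripts.

**Proof:** Take $E$ from Lemma 4, with length $T$ and size $Z\le N$. For a tuple $\pi$ of guides, let $\omega(\pi)$ be the product of their weights. Call $\pi$ *stopped* if $\omega(\pi)\le1/N$ and all its proper initial segments have weight greater than $1/N$.

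A stopped tuple has at most $\lceil\log N\rceil$ entries and weight greater than $1/(NZ)\ge N^{-2}$. The stopped tuples form a prefix-free set and $\sum_e\omega(e)\le1$, so their weights sum to at most 1. There are thus at most $N^2$ of them. Let $E^*$ consist of their concatenations, padded with zeros to length $T^*=T\lceil\log N\rceil\le N^2/2$.

Fix a labelling $y$ of $E^*$. Let $\pi$ be an initial segment of a stopped tuple, and let $s$ be a word of length $|\pi|T$ that follows the concatenation of $\pi$. We show by downward induction on $|\pi|$ that the complete extensions of $s$ have at least $(N\omega(\pi))^p$ transcripts.

If $\pi$ is stopped, this bound is at most 1, and $s$ has a complete extension. Otherwise $(\pi,e)$ is an initial segment of a stopped tuple for every $e\in E$, so $s'\mapsto y(ss')$ is a labelling of $E$. For each of its transcripts $\tau$, choose a word $s_\tau$ and a guide $e_\tau$ attaining $\omega(\tau)$. Extensions of $ss_\tau$ for different $\tau$ have different transcripts. By the induction hypothesis and hardness, their total number is at least

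$$\sum_\tau\big(N\omega(\pi)\omega(\tau)\big)^p\ge(N\omega(\pi))^p.$$

Taking $\pi$ empty proves the lemma. □

**Proof of Theorem 3:** Put $N=k^{1/8}$, and take $E^*$ from Lemma 5. We have $N\ge2^{\Lambda_\ell(4p)}\ge256$, and $N\ge\ell+2$ by Lemma 4. Since $L<\ell+1$, we can choose $\sigma\in[3/4,1)$ and $\eta>0$ with

$$\sigma+4\eta\le1,\qquad\sigma(\ell+1)-\eta>L. \tag{6}$$

In each class we construct a small abstraction and points $z_s$ as in Lemma 3. The lower bound $N^p=k^{p/8}$ then follows.

**Class (a).** Identify the line with $\mathbb R$. For the nonempty admissible words $s=s_1\dots s_t$, choose distinct points $z_s$ within $\eta$ of $2\sigma s_t$. Add a further point $z_\emptyset$ for the empty word. Let $f$ delete the last letter and fix $z_\emptyset$. By (6), Lemma 3 applies.

The small abstraction has root cell $\{z_\emptyset\}$, anchored at $z_\emptyset$, and a state $(e,t)$ for each $e\in E^*$ and $1\le t\le T^*$. The cell of $(e,t)$ consists of the points $z_s$ such that $s$ has length $t$ and follows $e$. Its anchor is $\sigma(2e_t+1)$, and its successor is $(e,t-1)$, or the root if $t=1$. The error is at most $\sigma+\eta\le1$, and there are at most $1+N^4/2\le k$ states.

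**Class (b).** Let $X=[-1,2\ell+3]\times[-1,1]$, and identify each real $r$ with $(r,0)$. Let $G$ be the set of points of $\frac12\mathbb Z^2$ in the interior of $X$. Then $|G|=3(4\ell+7)\le12N$, and every point of $X$ is within $\sqrt{1/2}<\sigma$ of $G$.

*Step 1: strings.* We use three kinds of finite sequences of interior points of $X$.

- A *word string* is $(2\sigma s_t,\dots,2\sigma s_1)$, for an admissible word $s$.
- A *run* is $(\sigma(2e_t+1),\dots,\sigma(2e_{t-r+1}+1))$, for $e\in E^*$ and $0\le r\le t\le T^*$. It is empty if $r=0$.
- A *reference string* is either empty, or a run followed by one point of $G$.

There are at most $1+N^2(T^*+1)^2|G|\le1+12N^7\le k$ reference strings. Write $v'$ for the string $v$ with its first entry deleted. The word strings are closed under $v\mapsto v'$, and so are the reference strings.

For each nonempty word or reference string $v$, choose an interior point $z_v\ne0$ within $\eta$ of the first entry of $v$. Do this so that no two of these points lie on the same line through the origin. Put $z_\emptyset=0$.

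*Step 2: a smooth map.* For these nonempty strings $v$, choose pairwise disjoint closed discs $D_v$ centred at $z_v$, of radius at most $\eta$. Make them so small that $D_v$ misses the origin and every segment $[0,z_u]$ with $u\ne v$. Take smooth functions $\phi_v:\mathbb R^2\to[0,1]$ supported in $D_v$ with $\phi_v(z_v)=1$, and put

$$f_0(x)\doteq\sum_v\phi_v(x)\,z_{v'}.$$

Then $f_0(z_v)=z_{v'}$. A point of $D_v$ is mapped into $[0,z_{v'}]$, and so either into $D_{v'}$ or into no disc. A point in no disc is mapped to $0$.

Every trajectory of $f_0$ therefore has the following form. For $r\ge0$ steps it visits successive discs $D_v,D_{v'},\dots$, staying within $2\eta$ of the first $r$ entries of a string $v$. It then visits a point $x'$ in no disc, and afterwards remains at $0$. If $r\ge1$ is the full length of $v$, then $x'=0$.

We claim that the trajectory stays within $\sigma+2\eta$ of some reference string padded with zeros. If $v$ is a nonempty reference string and $r$ is its full length, take $v$ itself. In all other cases, the first $r$ entries of $v$ either form a run or are entrywise at distance $\sigma$ from a run. Append to that run a point of $G$ within $\sigma$ of $x'$. This proves the claim.

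The trajectory of $z_\xi$ stays within $\eta$ of the padded string $\xi$. Hence every trajectory of $f_0$ in $X$ stays within $\sigma+3\eta$ of the trajectory of $z_\xi$, for some reference string $\xi$.

*Step 3: a polynomial map.* The set $f_0(X)$ is a compact subset of the interior of $X$. The map $f_0$ vanishes on a neighbourhood of a closed disc $D_0\subset X$ about the origin, of radius at most $\eta$. Moreover, $f_0^J=0$ for $J=T^*+2$.

Polynomials are dense in $C^1(X)$, and a small interpolating polynomial corrects their values at finitely many points. So there are polynomial maps $f$ arbitrarily $C^1$-close to $f_0$ that agree with it at every $z_v$, including the origin. Choose one so close that

$$f(X)\subseteq X,\qquad f^J(X)\subseteq D_0,\qquad\|Df\|\le\tfrac12\text{ on }D_0,$$

and such that $\|f^j-f_0^j\|\le\eta$ on $X$ for all $j\le J$.

The disc $D_0$ is then invariant, so the last inequality holds for all $j$. The map $f$ is Lipschitz on $X$ and contracts $D_0$ by a factor $1/2$. It is therefore incrementally exponentially stable, with equilibrium $0$.

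*Step 4: the abstraction.* Take as states, and as their own anchors, the points $z_\xi$ for the reference strings $\xi$. Let the successor map be $f$, and let the cells be

$$R_\xi\doteq\{x\in X:\|f^j(x)-f^j(z_\xi)\|\le1\text{ for all }j\ge0\}.$$

These cells are nonempty, and they cover $X$ because $\sigma+4\eta\le1$. The other two conditions in (1) hold by definition. The abstraction is rooted at $z_\emptyset$ and has at most $k$ states. By (6), the points attached to the word strings satisfy the hypotheses of Lemma 3.

**Class (c).** Take $d=T^*$. Let the states, which are also the anchors, be the points

$$(2e_t+1,\dots,2e_1+1,0,\dots,0),\qquad e\in E^*,\quad0\le t\le T^*.$$

There are at most $1+N^4/2\le k$ of them. Let the cells be the closed unit balls about these points, and let $X$ be their union. The shift maps states to states and is 1-Lipschitz, so (1) holds, with the origin as root.

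The points $z_s=(2s_t,\dots,2s_1,0,\dots,0)$ lie in $X$. They satisfy the hypotheses of Lemma 3 because $2(\ell+1)>2L$. □

### D. Theorem 1 and Corollary 1

Let $\ell=\lfloor L\rfloor$ and $P=P(k,\ell)$. The upper bound is Theorem 2 with $q=1$.

If $P<64$, take $k$ points at mutual distances greater than $2L$, all mapped to one of them. This shows that $\Phi_n(k,L)\ge k\ge k^{P/512}$.

If $P\ge64$, then $\Lambda_\ell(P)=\log k$. Put $p=\lfloor P/32\rfloor$, so that $p\ge2$ and $p\ge P/64$. By (3),

$$8\Lambda_\ell(4p)\le\Lambda_\ell(32p)\le\log k.$$

Theorem 3(a) gives $\Phi_n(k,L)\ge k^{p/8}\ge k^{P/512}$. For fixed $L$ and large $k$ we have $P\ge64$, so the same bound is also attained in classes (b) and (c).

The table in Corollary 1 follows by solving $\Lambda_\ell(P)=\log k$ for fixed $\ell$. By Theorem 1, $\Phi_n(k,L(k))$ is polynomially bounded exactly when $P(k,\lfloor L(k)\rfloor)$ is bounded. Since $p^{\ell/2}\le\Lambda_\ell(p)\le p^{\ell/2+1}$ for $p\ge2$, this happens exactly when $L(k)=\Omega(\log\log k)$. □
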